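# A Sharp Degree Threshold for Trial and Error Learning on Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaveau, Le Martret and Assaad compared two payoff-based rules, TEL and ODL, for $K$ mutually interfering players with binary utilities and $N\ge K$ channels. Their approximate Markov chains indicate that both rules settle on an interference-free allocation and that TEL is the more stable. We keep their utilities and the tuning used in their calculations, and replace the clique by an $N$-colorable interference graph without isolated vertices. We analyze the exact chains on a fixed graph as the noise $\epsilon$ tends to $0$.

TEL concentrates on interference-free allocations for all such graphs of maximum degree at most $\Delta$ if and only if $\Delta\le 2N-1$. The hexagonal layout with three channels and wrap-around lies just past this limit, and TEL is interference-free there only a fraction $O(\sqrt\epsilon)$ of the time. The same failure occurs on every graph of average degree at least $33N^2\ln(8N)$. For fixed $N$, some disconnected graphs of degree $2N$ have expected hitting time $\epsilon^{-\Theta(K)}$.

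In contrast, ODL with experimentation probability $\epsilon^c$ has hitting time $\Theta(\epsilon^{-c})$ on every graph considered, and spends a fraction $\Theta(\epsilon^2)$ of the time outside the optimum. It beats TEL on both metrics already on certain trees of maximum degree $N$.

## I. Introduction

Trial and error rules let agents coordinate while observing only their own payoffs. Trial and Error Learning (TEL) [2], [3] selects a pure Nash equilibrium (PNE) of maximum welfare. The rule of Marden, Young and Pao [4], called ODL in [1], selects a profile of maximum welfare. Such rules have been proposed for channel allocation in clustered wireless networks [5], [6], where each cluster must avoid the channels of its neighbors [7].

The guarantees of [3], [4] assume *interdependence*: at every profile, the payoff of some member of any proper group can be changed by the players outside it. Small examples in [2], [4] show that this hypothesis cannot simply be dropped. Collision games with three or more players violate it, because two colliding players receive $0$ whatever the others do.

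The closest earlier work is that of Gaveau, Le Martret and Assaad [1], which refines estimates of Rose et al. [5]. It considers players who all interfere with one another, and approximates the expected first hitting time of the optimum and the fraction of time spent there. Its Observations 1 and 2 state that the hitting time and the time outside the optimum scale as unspecified powers of $\epsilon$. It also finds that TEL is more stable than ODL, and faster in large systems.

We determine how far these conclusions about $\epsilon$ extend when only neighbors interfere. There are three contributions. First, we find the exact maximum degree up to which TEL is guaranteed to work, with tight exponents below it. Second, we show that TEL fails beyond it, both on a standard cellular layout and on all sufficiently dense networks. Third, we prove that ODL works on every feasible network, with exponents that do not depend on the network. We know of no earlier result of these kinds.

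Algorithms designed for coloring already succeed on every feasible graph [8], [9]. We borrow from that literature the idea of spreading dissatisfaction and steering dissatisfied players to a fixed coloring. The additional difficulty here is that TEL and ODL let a player become content with utility $0$. Our hitting time bounds use a step-by-step argument in the spirit of Ellison [10].

Section II gives the model and Section III the results. Sections IV and V develop the tools, and Sections VI and VII prove the theorems. Section VIII compares the two rules and Section IX concludes. Two constructions are deferred to the appendices.

## II. Model

A *network* is a graph on $K$ players, without isolated vertices, together with $N\ge2$ channels. Its maximum degree is $\Delta$. In a profile $a$, player $k$ has utility $u_k(a)=1$ if no neighbor uses channel $a_k$, and $u_k(a)=0$ otherwise. A profile is *proper* if all utilities are $1$. **Every network is assumed to have a proper profile.** The model of [1] is the clique with $K\le N$.

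With binary utilities, each player carries one of five labels:

- S: content, with benchmark utility $1$;
- R: content, with benchmark utility $0$;
- W, H, D: watchful, hopeful, discontent.

A D player picks a channel uniformly at random. Every other player has a benchmark channel and plays it, except that S and R players *experiment*, independently with probability $\eta$. An experimenter picks one of the other $N-1$ channels uniformly.

In the tables, to *settle* is to become S, and to *resign* is to become R, with the channel just played as benchmark.

### A. TEL

Here $\eta=\epsilon$ and $\theta=\epsilon^f$.

| Player | Utility $1$ | Utility $0$ |
|---|---|---|
| S, not experimenting | S | W |
| W | S | D |
| R, not experimenting | H | R |
| H | S | R |
| S, experimenting | unchanged | unchanged |
| R, experimenting | settles with probability $\epsilon^g$, else unchanged | unchanged |
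| D | settles | resigns with probability $\theta$, else D |

In the notation of [1], $f=F(0)$, $g=G(1)$ and $F(1)=0$. We allow
$$0<f\le \frac1{2K},\qquad 0\le g<\frac12 .$$
Hypothesis 1 of [1] sets $f=1/(2K)$ and $F(1)=0$. The transition probabilities in Appendix A of [1] use $g=0$, whereas [3] takes $g>0$. We treat both cases.

### B. ODL

Here $\eta=\epsilon^c$ and $\theta=\epsilon$. We allow any $c\ge2$, which includes the values $c\ge K$ used in [1], [4].

| Player | Utility $1$ | Utility $0$ |
|---|---|---|
| R, not experimenting | S | R |
| any other player | settles | resigns with probability $\theta$, else D |

### C. Markov chain representation and performance metrics

A state lists the labels and the benchmark channels. The *rest state* $z(a)$ has benchmarks $a$, with player $k$ labeled S if $u_k(a)=1$ and R otherwise. Put
$$\mathcal O=\{z(a):a\text{ is proper}\},\qquad \mathcal E=\{z(a):a\text{ is a PNE}\}.$$
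Let $h_A(z)$ be the expected hitting time of a set $A$ from $z$. The stationary distribution $\pi$ is unique, as shown in Section V. The metrics are
$$T_{EFHT}=h_{\mathcal O}(z(1,\dots,1)),\qquad T_{\max}=\max_z h_{\mathcal O}(z),\qquad \alpha=\pi(\mathcal O).$$
As in [1], $T_{EFHT}$ starts with all players on one channel.

The states of [1] also record the last profile played. A state of $\mathcal O$ is followed by an optimal state in that sense with probability $1-O(\eta)$, so the difference affects none of our bounds.

All Landau symbols refer to $\epsilon\to0$. Their constants may depend on the network and on $f,g,c$.

## III. Results

Define
$$\Delta^*=\begin{cases}2N-1,& g=0,\\ N,& g>0.\end{cases}$$

**Theorem 1 (TEL up to the threshold).**

(a) If $\Delta<N$ and $g=0$, then $T_{EFHT}$ and $T_{\max}$ are $\Theta(\epsilon^{-1})$, and $1-\alpha=\Theta(\epsilon)$.

(b) If $\Delta\le\Delta^*$, then $T_{\max}=O(\epsilon^{-2})$ and $1-\alpha=O(\epsilon^{2f})$.

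(c) For every $K\ge2N$ there is a tree with $K$ players and $\Delta=N$ on which $T_{EFHT}=\Theta(\epsilon^{-2})$ and $1-\alpha=\Theta(\epsilon^{2f})$.

Let $B_n$ be the complete bipartite graph with $n$ players on each side. The *hexagonal layout with wrap-around* has cells $(x,y)\in\mathbb Z_L^2$, where $3$ divides $L$. Two cells interfere when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$.

**Theorem 2 (TEL past the threshold).**

(a) For every $N$ and $g$ there is a network with $\Delta=\Delta^*+1$ on which $\alpha\to0$ for every allowed $f$. For $g=0$ it is connected.

(b) On each of the following networks, both $\alpha$ and the long-run fraction of rounds in which a proper profile is played are $O(\sqrt\epsilon)$:

1. the hexagonal layout with wrap-around and $N=3$;
2. $B_n$ with $n\ge2N$;
3. every network of average degree at least $33N^2\ln(8N)$.

(c) On $B_n$ with $n\ge 2N$, all players receive utility $0$ in a fraction $1-O(\sqrt\epsilon)$ of the rounds.

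**Theorem 3 (exponents linear in $K$).** For TEL on a disjoint union of copies of $B_{2N}$, which has $\Delta=2N$,
$$\alpha=O\big(\epsilon^{K/(4N)-1/2}\big),\qquad T_{EFHT}=\Omega\big(\epsilon^{-K/(4N)+8N}\big).$$
On the connected network $B_n$ with $n\ge2N$, we have $T_{\max}=\Omega(\epsilon^{-K/(2N)})$. On every network, $T_{\max}=O(\epsilon^{-2K})$.

**Theorem 4 (ODL).** On every network, $T_{EFHT}$ and $T_{\max}$ are $\Theta(\epsilon^{-c})$, and $1-\alpha=\Theta(\epsilon^2)$.

On the clique, Theorems 1(a) and 4 identify the noise exponents in Observations 1 and 2 of [1] as $a_1=a_3=b_1=1$ and $b_3=2$. For fixed $N$ and $g=0$, the worst-case hitting exponent of TEL is $1$ up to degree $N-1$, is $2$ from degree $N$ to $2N-1$, and is of order $K$ from degree $2N$ on.

## IV. Metrics computation

Call a player *low* if its label is R or H. Call a round *quiet* if nobody experiments or resigns. The tables give three facts for both rules.

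**(F1)** A player becomes low only by resigning. In a round without resignation, a player who stays low keeps its benchmark.

**(F2)** Any prescribed sequence of boundedly many quiet rounds, specified by the choices of the D players, has probability $\Omega(1)$. In boundedly many rounds, at least $i$ experiments occur with probability $O(\eta^i)$, and at least $i$ resignations with probability $O(\theta^i)$. Also $\eta\le\theta^2$.

**(F3)** After two consecutive quiet rounds with the same played profile $a$, every player with $u_k(a)=1$ is S, and every other player is R or D. The players who are not D have benchmarks given by $a$.

**Lemma 1.** Consider successive trials, each of which succeeds, fails, or calls for another trial. Suppose that, given the past, each trial succeeds with probability at least $p>0$ and stops (succeeds or fails) with probability at most $q$. Then the mean number of trials is at most $1/p$, and the last trial succeeds with probability at least $p/q$.

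*Proof.* Let $\nu$ be the number of trials. Summing over trials gives $p\,\mathbb E\nu\le\Pr\{\text{success}\}\le1$. Hence $\nu$ is finite almost surely, and summing again gives $1\le q\,\mathbb E\nu$. ∎

Say that $z$ *leads to $A$ in time $t$* if, from $z$, there is a stopping time of mean $O(t)$ at which the chain is in $A$ with probability $\Omega(1)$. Boundedly many such steps can be concatenated. If every state leads to $A$ in time $t$, then restarting after each failure gives $h_A=O(t)$ everywhere.

We also use the cycle formula [11, Theorem 10.0.1]. Suppose a finite chain has one recurrent class, and that $A$ meets it. Let $\pi_A$ be $\pi$ conditioned on $A$. For $B$ disjoint from $A$,
$$\frac{\pi(B)}{\pi(A)}=\mathbb E_{\pi_A}\big[\text{number of visits to }B\text{ before the first return to }A\big].\tag{1}$$
Taking $B$ to be the complement of $A$, and writing $P$ for the transition matrix, gives
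$$\frac1{\pi(A)}-1=\sum_{z\in A}\pi_A(z)\sum_{z'}P(z,z')\,h_A(z').\tag{2}$$

## V. Reducing the Markov chain to its rest states

This section applies to both rules and to every network. Fix a proper profile $\chi$. A player $k$ is *misplaced* if it is low and its benchmark differs from $\chi_k$. Let $M(z)$ be the set of misplaced players.

By (F1), $M$ can grow only through a resignation. A rest state with $M=\emptyset$ is optimal, because two colliding R players cannot both agree with $\chi$.

**Lemma 2.** From any state, some sequence of at most $2K+2$ quiet rounds ends either in a rest state, or in a state where a D player $k$ has an R neighbor with benchmark $\chi_k$.

*Proof.* Let every D player $k$ always choose $\chi_k$. Once $k$ has been D, it plays $\chi_k$ in all later rounds. So each player changes its played channel at most once. Among the first $2K+3$ rounds, some three consecutive rounds therefore have the same profile $a$.

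Stop after the second of these rounds and apply (F3). If nobody is D, the state is $z(a)$.

Otherwise, the third round shows that every D player $k$ has $a_k=\chi_k$. Such a player has $u_k(a)=0$, so it has a neighbor $j$ with $a_j=\chi_k\ne\chi_j$. Then $j$ is not D and $u_j(a)=0$, so $j$ is R. ∎

The next lemma takes the place of interdependence. Resignations are rare, but when one is unavoidable, it agrees with $\chi$ with probability bounded away from zero.

**Lemma 3.** Every state $z$ leads in time $1/\theta$ to the set of rest states $z'$ with $M(z')\subseteq M(z)$.

*Proof.* Call a low player *locked* if it has a low neighbor with the same benchmark. In a round without experiments, locked players receive $0$ and stay locked.

Let $Q$ be the set of states from which no sequence of quiet rounds reaches a rest state. If $z\notin Q$, follow a shortest such sequence. Its length does not depend on $\epsilon$, so (F1) and (F2) give the claim.

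Suppose $z\in Q$. Quiet rounds keep the chain in $Q$. Use trials of $2K+3$ rounds, and stop at the first round that is not quiet. Declare success if that round has no experiment and exactly one resignation, made by a D player $k$ who plays $\chi_k$ and has an R neighbor with benchmark $\chi_k$.

The first alternative of Lemma 2 is impossible in $Q$. Each trial therefore succeeds with probability $\Omega(\theta)$, and it stops with probability $O(\theta)$. By Lemma 1, the mean duration is $O(1/\theta)$ and success has probability $\Omega(1)$.

After a success, $k$ is locked and is not misplaced. The number of locked players has increased and $M$ has not grown. After at most $K$ successes the chain is outside $Q$. ∎

**Lemma 4.** From a state with at most one low player, some sequence of quiet rounds reaches $\mathcal O$.

*Proof.* With no low player, (F1) and Lemma 2 give a rest state without R players, which is optimal.

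Suppose $j$ is the only low player, with benchmark $r$. Let all D players avoid $r$ for as long as $j$ is low. Neighbors of $j$ with benchmark $r$ become D within two rounds, and nobody acquires benchmark $r$. If $j$ is still low, it then receives $1$ until it becomes S. Now no player is low. ∎

**Lemma 5.** Fix a connected component. From any optimal state, the chain can leave $\mathcal O$ at once and make every player of the component D, in boundedly many rounds and without returning to $\mathcal O$. The other components are unchanged. This has probability $\Omega(\epsilon^2)$ for TEL and $\Omega(\eta)$ for ODL.

*Proof.* Let $a$ be the benchmark profile and let $jk$ be an edge of the component.

For ODL, let $j$ experiment on $a_k$ with nobody resigning. Then $j$ and its neighbors on $a_k$ become D.

For TEL, let $j$ experiment on $a_k$ twice in a row. Its neighbors on $a_k$ become D. Let them play $a_j$ for two quiet rounds. They collide with $j$ and stay D, while their neighbors on $a_j$, including $j$, become D.

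In both cases the D players now form a connected set $X$ with $|X|\ge2$, and all other players are S with benchmarks $a$. Choose $i\notin X$ adjacent to $X$. Let all of $X$ play $a_i$ for two quiet rounds (one for ODL). The members of $X$ collide with each other and stay D. Their outside neighbors on $a_i$ become D, and everyone else stays S. Repeat until $X$ is the whole component. ∎

*Uniqueness of $\pi$.* From a rest state $z(a)$, let every player with $a_k\ne\chi_k$ experiment on $\chi_k$ in the same round. Everyone receives $1$. If the misplaced players all settle, then $M=\emptyset$. Applying Lemma 3 before and after this round shows that $\mathcal O$ is reachable from every state.

By Lemma 5 the optimal states communicate, since an all-D component can play any proper profile and settle. Hence there is one recurrent class, and it contains $\mathcal O$.

For TEL, the attempt just described has mean duration $O(\epsilon^{-f})$ and succeeds with probability $\Omega(\epsilon^{(1+g)K})$. Since $(1+g)K+f\le2K$, restarting gives
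$$T_{\max}=O(\epsilon^{-2K}).\tag{3}$$

**Lemma 6.** We have
$$\frac1\alpha-1=\begin{cases}O(\epsilon+\epsilon^2\theta^2T_{\max})&\text{for TEL},\\ O(\eta+\eta\,\theta^2T_{\max})&\text{for ODL}.\end{cases}$$

*Proof.* For $i=0,1$, let $h_i$ be the maximum of $h_{\mathcal O}$ over states with at most $i$ low players. By Lemma 4 there are constants $\ell$ and $p>0$ such that, from these states, $\mathcal O$ is hit within $\ell$ rounds with probability at least $p$. By (F1) and (F2),
$$h_1\le\ell+(1-p)h_1+O(\theta)T_{\max},$$
$$h_0\le\ell+(1-p)h_0+O(\theta)h_1+O(\theta^2)T_{\max}.$$
Thus $h_1=O(1+\theta T_{\max})$ and $h_0=O(1+\theta^2T_{\max})$.

Now apply (2) with $A=\mathcal O$. Leaving $\mathcal O$ requires an experiment. For ODL, the inner sum is therefore $O(\eta)(h_0+\theta h_1+\theta^2T_{\max})$.

For TEL, the first round produces only labels S and W and changes no benchmark. The second round returns to $\mathcal O$ unless it also contains an experiment, and even then nobody is low at its end. So the inner sum is $O(\epsilon)(1+\epsilon h_0)$. ∎

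## VI. Convergence to the optimum

### A. TEL

From a rest state $z(a)$, a *standard trial* lasts one round if nobody experiments, and two rounds otherwise. It stops if it contains at least two experiments or if an experimenter settles. Nobody is D before the trial ends, so it contains no resignation.

A trial that does not stop ends in $z(a)$. Indeed, a single experiment that is not adopted can only turn S into W and R into H. Playing $a$ in the second round undoes these changes.

A standard trial stops with probability $O(\epsilon^{1+g})$. If $a$ is a PNE, a lone R experimenter receives $0$, so the stopping probability is $O(\epsilon^2)$.

**Lemma 7.** For TEL on any network, the following hold.

(a) Suppose $u_k(a)=0$ and no neighbor of $k$ uses channel $r$. Let $a'$ be $a$ with $k$ moved to $r$. Then $z(a)$ leads to $z(a')$ in time $\epsilon^{-1-g}$, with no resignation and no other benchmark channel change on the way.

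(b) Every state $z$ leads in time $\epsilon^{-1-g}$ to the set of $z'\in\mathcal E$ with $M(z')\subseteq M(z)$.

(c) $1-\pi(\mathcal E)=O(\epsilon^{1-g})$.

*Proof.* (a) Declare a standard trial successful if its only experiment is that of $k$ on $r$, and $k$ settles. This has probability $\Omega(\epsilon^{1+g})$. Both rounds then play $a'$. Since $u_i(a')\ge u_i(a)$ for all $i$, the trial ends in $z(a')$. Apply Lemma 1.

(b) Apply Lemma 3, and then repeat (a) until a PNE is reached. Each repetition increases the sum of utilities, so there are at most $K$.

(c) By (b), $h_{\mathcal E}=O(\epsilon^{-1-g})$ everywhere. Considering one standard trial, the inner sum in (2) for $A=\mathcal E$ is $O(\epsilon)+O(\epsilon^2)\,O(\epsilon^{-1-g})$. ∎

**Proof of Theorem 1(a).** If $\Delta<N$, every player has a channel unused by its neighbors, so $\mathcal E=\mathcal O$. Lemma 7 gives both upper bounds.

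Leaving the initial rest state requires an experiment, so $T_{EFHT}=\Omega(1/\epsilon)$. From an optimal state, a single experiment on a neighbor's channel leaves $\mathcal O$. Hence (2) gives $1/\alpha-1=\Omega(\epsilon)$. ∎

**Proof of Theorem 1(b).** Let $z(a)\in\mathcal E\setminus\mathcal O$ and choose a misplaced player $k$. Since $u_k(a)=0$ and $a$ is a PNE, the neighbors of $k$ use all $N$ channels. There are at most $2N-1$ of them, so some channel $r$ is used by exactly one neighbor $j$. If $g>0$ there are at most $N$ neighbors, so every channel has this property and we take $r=a_k$.

Define success of a standard trial as follows.

- If $r=a_k$, player $j$ experiments in both rounds and nobody else experiments. Then $k$ receives $1$ twice and becomes S.
- If $r\ne a_k$, so that $g=0$, the only experiments are those of $j$ and $k$ in the first round, and $k$ plays $r$. Then $k$ receives $1$ and settles.

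Success has probability $\Omega(\epsilon^2)$ and stopping has probability $O(\epsilon^2)$. After a success $k$ is no longer low, so $M$ has strictly decreased.

By Lemmas 1 and 7(b), $z(a)$ leads in time $\epsilon^{-2}$ to the states of $\mathcal E$ with smaller $M$. At most $K$ repetitions reach $\mathcal O$. Together with Lemma 7(b) for the initial state, this gives $T_{\max}=O(\epsilon^{-2})$. Lemma 6 then gives $1-\alpha=O(\theta^2)$. ∎

**Proof of Theorem 1(c).** Take adjacent players $x,y$ and attach $N-1$ leaves to each. Extend one leaf $w$ by a path of $K-2N$ further players.

Define a profile $\beta$ as follows. Put $x,y$ on channel $1$. Put the other neighbors of each of them on channels $2,\dots,N$, with $w$ on $2$. Let the path beyond $w$ alternate $1,2,1,\dots$. Only $x$ and $y$ collide, and each sees every channel, so $\beta$ is a PNE. Standard trials from $z(\beta)$ stop with probability $O(\epsilon^2)$, whence $h_{\mathcal O}(z(\beta))=\Omega(\epsilon^{-2})$.

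Starting from $z(1,\dots,1)$, move the players with $\beta_k\ne1$ to $\beta_k$ one at a time. All neighbors of these players remain on channel $1$, so Lemma 7(a) applies to each move. Thus $z(\beta)$ is reached before $\mathcal O$ with probability $\Omega(1)$, and $T_{EFHT}=\Omega(\epsilon^{-2})$.

From $\mathcal O$, apply Lemma 5, let everyone play $\beta$, and let $x,y$ resign. This reaches $z(\beta)$ with probability $\Omega(\epsilon^2\theta^2)$. By (1), $1/\alpha-1=\Omega(\theta^2)$. Part (b) gives the matching upper bounds. ∎

### B. ODL

**Proof of Theorem 4.** In a rest state outside $\mathcal O$, choose a misplaced player $k$. The state does not change until someone experiments. Declare that round successful if only $k$ experiments, it plays $\chi_k$, and nobody resigns.

Lemma 1 applies with $p=\Omega(\eta)$ and $q=O(\eta)$. After a success, $k$ is S or D, whatever its utility. So $M$ has strictly decreased. Alternating this step with Lemma 3 shows that every state leads to $\mathcal O$ in time $1/\eta$. Hence $T_{\max}=O(1/\eta)$. Leaving the initial state requires an experiment, so $T_{EFHT}=\Omega(1/\eta)$.

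Lemma 6 gives $1/\alpha-1=O(\theta^2)$. For the reverse bound, apply Lemma 5 and let two adjacent players choose the same channel and resign. This has probability $\Omega(\eta\theta^2)$. They remain R until one of them experiments, which takes mean time $\Omega(1/\eta)$. By (1), $1/\alpha-1=\Omega(\theta^2)$. ∎

## VII. Lower bounds for TEL

Under TEL, repeated collisions dislodge a satisfied player but have no effect on a resigned one. A group of resigned players can therefore be more stable than the optimum.

**Definition 1.** For $d\ge1$, a *$d$-trap* is a nonempty set $U$ of players in one component, with an assignment $\beta$ of channels to $U$, that has the following property. Within $U$, each $k\in U$ has at least $d$ neighbors on every channel and at least two neighbors on $\beta_k$.

Let $\mathcal T$ be the set of states in which all players of $U$ are low with benchmarks $\beta$. It is disjoint from $\mathcal O$.

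**Lemma 8.** Let $(U,\beta)$ be a $d$-trap. Start TEL in a state of $\mathcal T$ where all players of $U$ are R. The probability of leaving $\mathcal T$ within $t$ rounds is $O(t\epsilon^{d+1+g})$, uniformly in $t$. Moreover,
$$T_{\max}=\Omega(\epsilon^{-d-1-g}),\qquad \alpha\le\frac{\alpha}{\pi(\mathcal T)}=O\big(\epsilon^{\,d-1+g-|U|f}\big).\tag{4}$$

*Proof.* While the chain is in $\mathcal T$, a player of $U$ leaves its channel only by experimenting. To exit $\mathcal T$, some $k\in U$ must become S, which can happen in two ways.

First, $k$ may experiment and settle. Its neighbors in $U$ on the tested channel, at least $d$ of them, must experiment in the same round. This has probability $O(\epsilon^{d+1+g})$ per round.

Second, $k$ may pass from R to H to S. Its neighbors in $U$ on $\beta_k$, at least $\max(d,2)$ of them, must all experiment in two consecutive rounds. Since $2\max(d,2)\ge d+2$, this has probability $O(\epsilon^{d+2})$ per pair of consecutive rounds.

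A union bound proves the first claim. The mean exit time is therefore $\Omega(\epsilon^{-d-1-g})$, which bounds $T_{\max}$ from below.

From any optimal state, apply Lemma 5 and then let the players of $U$ play $\beta$. They all receive $0$, and they all resign with probability $\theta^{|U|}$. The whole path has probability $\Omega(\epsilon^{2+|U|f})$. Multiplying by the mean exit time and using (1) proves (4). ∎

**Proof of Theorem 2.** We begin with (b). Since $|U|f\le1/2$, a $2$-trap forces $\alpha=O(\sqrt\epsilon)$. In a state of $\mathcal E\setminus\mathcal O$, the played profile is improper unless someone experiments. By Lemma 7(c), the fraction of rounds with a proper profile is at most $\alpha+O(\epsilon^{1-g})=O(\sqrt\epsilon)$. It remains to exhibit $2$-traps.

1. On the hexagonal layout, $\chi(x,y)=x-y\bmod3$ is proper. Under the stripe pattern $\beta(x,y)=y\bmod3$, each cell has exactly two neighbors on each channel.
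2. On $B_n$, spread the channels as evenly as possible over each side. This is a $\lfloor n/N\rfloor$-trap.
3. Dense networks are treated in Appendix A.

For (c), consider an improper PNE of $B_n$. Both ends of a colliding edge see every channel. Hence both sides use every channel, and all utilities are $0$. The claim follows from $\pi(\mathcal E\setminus\mathcal O)=1-O(\sqrt\epsilon)$.

For (a) with $g=0$, take $B_{2N}$.

For (a) with $g>0$, consider the graph on $\mathbb Z_4\times\mathbb Z_N$ that joins $(i,r)$ to $(i\pm1,r)$ and to all $(i,r')$ with $r'\ne r$. It has degree $N+1$, and $\chi(i,r)=r+(i\bmod2)$ is proper. The assignment $\beta(i,r)=r$ makes it a $1$-trap with $|U|=4N$. Take $m>1/(2g)$ disjoint copies. Then $|U|f\le1/(2m)<g$, and (4) gives $\alpha\to0$. ∎

**Proof of Theorem 3.** The upper bound is (3). The bound for $B_n$ follows from (4), because $\lfloor n/N\rfloor+1>K/(2N)$. Disjoint copies of $B_{2N}$ are treated in Appendix B. ∎

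## VIII. Performance comparison between TEL and ODL

Following [1], compare the rules at the same experimentation probability $\eta$, with $c=K$, $f=1/(2K)$ and $g=0$.

| Rule and network | $T_{EFHT}$ | Stability |
|---|---|---|
| ODL, every network | $\Theta(\eta^{-1})$ | $1-\alpha=\Theta(\eta^{2/K})$ |
| TEL, $\Delta<N$ | $\Theta(\eta^{-1})$ | $1-\alpha=\Theta(\eta)$ |
| TEL, trees of Theorem 1(c) | $\Theta(\eta^{-2})$ | $1-\alpha=\Theta(\eta^{1/K})$ |
| TEL, copies of $B_{2N}$ | $\Omega(\eta^{-K/(4N)+8N})$ | $\alpha=O(\eta^{K/(4N)-1/2})$ |

The stability advantage of TEL reported in [1] thus holds, for small $\eta$, whenever $\Delta<N$. One more neighbor can reverse the ranking on both metrics. A path of four players with two channels is already an example.

The threshold at $2N$ comes from one entry in the tables of Section II. After a failed experiment, a resigned ODL player usually becomes discontent, whereas a resigned TEL player returns to its collision.

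## IX. Conclusion

With the tuning used in the calculations of [1], the convergence of TEL extends from cliques to all feasible networks of maximum degree at most $2N-1$, and to no larger degree bound. If successful experiments are adopted with probability $\epsilon^g$ for a fixed $g>0$, the limit drops to $N$. ODL has no such limit.

These results concern small noise on a fixed network. They do not bound the growth of the constants with $K$, and the hexagonal example relies on wrap-around. We have not determined the least average degree that forces TEL to fail.

## Appendix A. Traps in dense networks

We show that a graph of average degree at least $33N^2\ln(8N)$ contains a $2$-trap. Passing to an unbalanced bipartite subgraph, as we do first, is a standard device; compare [12].

Put $s=\lceil8N^2\ln(8N)\rceil$. The average degree is at least $4s$, so there is a subgraph of minimum degree at least $2s$. Work inside this subgraph, and let $n$ be its order.

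Place each vertex in a set $Y$ independently with probability $1/(8N)$, and give each vertex of $Y$ an independent uniform channel. Let $X$ be the set of vertices outside $Y$ that have at least two neighbors in $Y$ on every channel.

Fix a vertex and a channel, and choose two disjoint groups of $s$ neighbors. The probability that some group contains no vertex of $Y$ on this channel is at most
$$2\Big(1-\frac1{8N^2}\Big)^s\le\frac1{4N}.$$
Each vertex therefore lies in $X$ with probability at least $1-\frac14-\frac1{8N}>\frac12$. Since $\mathbb E[2N|Y|]=n/4$, some outcome has $|X|>2N|Y|$. Fix this outcome. Both $X$ and $Y$ are nonempty.

For each $x\in X$, choose a set $e_x\subseteq Y$ of $2N$ neighbors, two on each channel. For $Z\subseteq Y$, put $X(Z)=\{x\in X:e_x\subseteq Z\}$. Let $Y'$ be a minimal nonempty set with $|X(Y')|\ge2N|Y'|$.

Let $Z\subseteq Y'$ be nonempty. By minimality, and because $X(\emptyset)=\emptyset$, the number of $x\in X(Y')$ for which $e_x$ meets $Z$ is
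$$|X(Y')|-|X(Y'\setminus Z)|\ge2N|Z|.$$
Hall's theorem, applied to $2N$ copies of each vertex of $Y'$, assigns to each $y\in Y'$ its own $2N$ neighbors in $X(Y')$, with none assigned twice. Give channels to these $2N$ neighbors, two on each.

Let $U$ consist of $Y'$ and the assigned vertices. Each $y\in Y'$ sees every channel twice among its assigned neighbors. Each assigned $x$ sees every channel twice in $e_x\subseteq Y'$. Restricting $U$ to a component that it meets gives a $2$-trap. ∎

## Appendix B. Disjoint copies of $B_{2N}$

Take $m$ copies, so that $K=4Nm$. The copies evolve independently. Let $\beta$ use each channel twice on each side of each copy.

### A. Stationary probability

Consider one copy, with $U$ equal to the whole copy and $d=2$. From any state of $\mathcal T$, a quiet round gives $z(\beta)$, so $\pi(z(\beta))=\Omega(\pi(\mathcal T))$. By (4), the ratio $\pi(\mathcal O)/\pi(z(\beta))$ for this copy is $O(\epsilon^{1-4Nf})$.

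Multiplying over the copies and using $Kf\le1/2$ gives, for the whole network,
$$\alpha\le\frac{\pi(\mathcal O)}{\pi(z(\beta))}=O(\epsilon^{m-1/2}).$$
Stationarity gives $\pi(z(\beta))\,P^t(z(\beta),\mathcal O)\le\pi(\mathcal O)$ for every $t$. So the probability of hitting $\mathcal O$ from $z(\beta)$ within $t$ rounds is $O(t\epsilon^{m-1/2})$, and
$$h_{\mathcal O}(z(\beta))=\Omega(\epsilon^{-m+1/2}).\tag{5}$$

### B. Reaching the trap from the initial state

Start from $z(1,\dots,1)$. In the first copy, call a player a *mover* if $\beta_k\ne1$. There are $2N-2$ movers on each side. Prescribe five rounds, with no experiments other than those listed.

1. The left movers experiment on their $\beta$-channels and settle.
2. The left movers experiment on channel $1$. The right movers experiment on their $\beta$-channels and settle.
3. A quiet round makes all movers W.
4. A quiet round makes all movers D.
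5. All movers play $\beta$ and resign.

The four other players stay R throughout, and the copy ends in $z(\beta)$. The path uses $6N-6$ experiments, $4N-4$ settlements and $4N-4$ resignations. Since $g<1/2$, its probability is $\Omega(\epsilon^{8N-8}\theta^{4N})$.

In each other copy, use Lemma 7(a) to move the left players to channel $2$ one at a time, which reaches an optimal state of that copy. Then run standard trials, declaring success on the double experiment of Lemma 5, and follow the quiet rounds of that lemma. By Lemma 1, the initial state of the copy leads to the all-D state in time $\epsilon^{-2}$.

Put $t_0=\lceil\epsilon^{-5/2}\rceil$. By Markov's inequality, each of these copies is all-D before round $t_0$ with probability $\Omega(1)$. It enters $z(\beta)$ in the following round with probability $\Omega(\theta^{4N})$.

By Lemma 8, a copy that has entered $z(\beta)$ stays in its trap until round $t_0$ with probability $1-O(\sqrt\epsilon)$. One more quiet round puts it in $z(\beta)$. By independence, the whole network is in $z(\beta)$ at round $t_0+1$, without the first copy ever having been optimal, with probability
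$$\Omega(\epsilon^{8N-8}\theta^{K})=\Omega(\epsilon^{8N-15/2}).$$
Together with (5), this gives $T_{EFHT}=\Omega(\epsilon^{-m+8N-7})$, which implies the stated bound. ∎
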